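# Two Attention Layers Suffice for Optimal In-Context Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a transformer with frozen weights can optimize its policy from a prompt that holds only its earlier responses and their rewards, when the rewards may react to its own behavior. Standard algorithms for this problem use the probabilities with which past responses were sampled. These are not in the prompt, and recomputing them is a recursion as long as the interaction. We show that they are unnecessary. Our algorithm, Carry-Forward In-Context Policy Optimization (CF-ICPO), keeps the last loss seen for each response, lets it fade, and sums the result over time. For $K$ responses, one two-layer softmax transformer implements it at every context length and has regret $O(\sqrt{KT\log K})$ against adaptive adversaries. A two-layer variant with hard attention and a different output map attains the minimax rate $O(\sqrt{KT})$ and logarithmic regret on stochastic rewards, and pays only additively for biased self-assessment. For $H$-step responses in an unknown environment with $S$ states, $\lceil\log_2H\rceil+3$ layers give regret $\tilde O(H\sqrt{SKT})$.

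## 1 Introduction

Language models can improve an answer by reading their earlier attempts together with feedback on them (Madaan et al., 2023; Shinn et al., 2023). Yu et al. (2026) formalize this loop as in-context policy optimization (ICPO): the model samples a response, receives a reward, appends the pair to its prompt, and repeats. In practice the reward often comes from the model itself. It is then neither stationary nor independent of earlier outputs, so the natural guarantee is regret against an adaptive adversary.

Existing theory stops short of this guarantee. Yu et al. start from Follow-the-Regularized-Leader (FTRL), but replace its importance weights by a penalty on visit counts. They prove that one linear attention layer learns to imitate the resulting rule, and that the effect of a single perturbed reward decays. They do not bound regret. Indeed, with bounded rewards their logits stay bounded, so every response keeps a constant probability and the regret is linear. Better rules based on counts and means, such as UCB and Thompson sampling, can be driven to linear regret by corrupting $o(T)$ rounds (Xu et al., 2021).

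Restoring the importance weights is hard for a transformer. The weight of a round is the inverse of a sampling probability that was never written down, and that probability depends on the weights of all earlier rounds. The known construction for an algorithm of this type uses depth linear in the number of rounds (Shi et al., 2024). This leads to our question:

> *Can one transformer of fixed depth, reading only responses and rewards, optimize its policy as well as the best bandit algorithm?*

We show that it can. The order of the prompt already carries the missing probabilities. A response of probability $p$ recurs after about $1/p$ rounds, so counting its last loss once per round until it recurs gives that loss about the right weight. Our contributions are as follows.

- We introduce CF-ICPO, whose statistics never refer to its own past policies. We bound its regret with high probability, at every horizon, for adaptive losses and unknown transitions (Theorem 4.2).
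- We implement it for bandits with two softmax layers and one set of weights for all context lengths (Theorem 4.3). We know of no earlier construction of horizon-independent depth that attains $\sqrt T$ adversarial regret from the raw bandit history. For multi-step responses, the depth is logarithmic in the length of one response (Theorem 4.4).
- We give a two-layer variant that is rate-optimal for adversarial and stochastic rewards simultaneously, and tolerates any pattern of biased self-assessment (Theorem 5.1).

**Notation.** We write $[K]=\{1,\dots,K\}$ and $x_+=\max\{x,0\}$. The probability simplex is $\Delta^K$ and the all-ones vector is $\mathbf 1$. Logarithms are natural unless a base is shown. $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithmic factors.

## 2 Related Work

**In-context decision making.** Lin et al. (2024) implement stochastic linear bandit algorithms with depth $\tilde O(\sqrt T)$. Shi et al. (2024) implement V-learning, which is built on adversarial bandit updates, with depth linear in $T$. Huang et al. (2025) take a regret-minimizing transformer as a component in their account of self-correction. Shallow constructions are known under full information, where no importance weights arise (Park et al., 2024; Mohri et al., 2026). Anand et al. (2026) obtain two-layer weighted majority and Q-learning by writing a continuous state back into the context. Our networks write nothing except their actions.

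**Bandits without importance weights.** Geometric Resampling estimates $1/p$ by a waiting time in extra simulated draws from the current policy (Neu and Bartók, 2016). We use waiting times in the actual interaction, during which the policy moves. Zimmert and Marinov (2024) avoid importance weighting, but still compute each distribution from the previous one. Wei and Luo (2018) use the last observed loss as a prediction inside an importance-weighted estimator. Tables of stale observations also appear in the stochastic average gradient method (Le Roux et al., 2012), and bonuses for time since the last visit go back to Sutton (1990). Our Lemma A.1 plays the role of the implicit-exploration inequality of Neu (2015).

**Adversarial MDPs.** Running an expert algorithm at each state is due to Even-Dar et al. (2009), and our regret decomposition follows the optimistic analysis of Shani et al. (2020). For bandit feedback and unknown transitions, Kulkarni et al. (2026) obtained the optimal dependence on the number of states. Li and Tsuchiya (2026) and Zhang (2026) reached the minimax rate up to logarithms. Levy et al. (2026) give a model-free, self-normalized policy optimization method. We do not improve the best regret rate. Our multi-step result concerns how little sequential computation is needed to come within a factor $H$ of it.

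## 3 Preliminaries

**Interaction.** A response consists of $H$ steps. There are $S$ states, partitioned into layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, and $K\ge2$ actions. Put $N=SK$. For $h<H$, action $a$ at $s\in\mathcal S_h$ leads to $s'\in\mathcal S_{h+1}$ with a fixed, unknown probability $P(s'\mid s,a)$.

We work with losses. Fix budgets $w_h\ge0$ with $\sum_hw_h\le1$. Before round $t$, an adversary chooses $\ell_t$ with $\ell_t(s,a)\in[0,w_h]$ for $s\in\mathcal S_h$. It may randomize and may use everything that happened in earlier rounds. The agent then generates $(s_{t,h},a_{t,h})_{h\le H}$ and observes only the losses of these pairs. We write $\mathbb E_t$ for expectation given the earlier rounds and $\ell_1,\dots,\ell_t$.

Taking $w_h=1/H$ models step-by-step scores, and $w_H=1$ models a single score on the final step. The case $H=S=1$ is the $K$-armed protocol of Yu et al. (2026), with action $A_t$ and reward $r_t=1-\ell_t(A_t)\in[0,1]$.

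**Regret.** Let $V_t^\pi(s)$ be the expected loss-to-go of a Markov policy $\pi$ under $\ell_t$, and let $L_t=\sum_h\ell_t(s_{t,h},a_{t,h})$. Define
$$
\mathrm{Reg}_T=\sum_{t=1}^TL_t-\min_\pi\sum_{t=1}^TV_t^\pi(s_1).
$$
The minimum is attained by a deterministic policy. For bandits with $T\ge K$, every algorithm has worst-case expected regret $\Omega(\sqrt{KT})$ (Auer et al., 2002). For $w_h=1/H$, the known lower bound is $\Omega(\sqrt{SKT})$ in our normalization (Jin et al., 2018; Domingues et al., 2021).

**The prompt.** Token $i=(t-1)H+h$ records step $h(i)=h$ of round $t(i)=t$. It holds three items:

- the one-hot vector $\mathbf x_i\in\{0,1\}^N$ of the pair $(s_{t,h},a_{t,h})$;
- the observed loss $\lambda_i$ of that pair;
- the one-hot vector $\mathbf z_i$ of the state at which the agent acts next.

Token $0$ is a placeholder with $\mathbf x_0=\mathbf 1$, $\lambda_0=0$, next state $s_1$, $t(0)=0$ and $h(0)=H$.

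Each token also has the positional features $1,n,n^2,\sqrt n,\sqrt{n+1}$, where $n=t(i)+\lceil N\log K\rceil$. When $H>1$ we add the features $i$, $i^2$, $1/(i+2)$, $\mathbb 1\{h(i)=H\}$ and
$$
\mathrm{nx}(i)=(i+1)\,\mathbb 1\{h(i)<H\}.
$$

**Transformers.** A layer applies causal multi-head attention and then a token-wise ReLU network with one hidden layer. Both add their outputs to the residual stream. At token $i$, a head scores the tokens $j\le i$ bilinearly and averages a linear function of them. A *softmax* head uses softmax weights. A *hard* head uses uniform weights on the maximizers. A *strict* head looks only at $j<i$, except that token $0$ looks at itself.

A linear read-out at the last token gives $\mathbf o\in\mathbb R^K$, and the action is drawn from $\mathrm{softmax}(\kappa_t\mathbf o)$. The deterministic inverse temperature $\kappa_t$ takes the place of the round-dependent normalizer of Yu et al.

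## 4 Theoretical Framework for Carry-Forward ICPO

Set
$$
n_t=t+\lceil N\log K\rceil,\qquad \eta_t=\sqrt{\frac{\log K}{Nn_t}},\qquad c_t=10H\sqrt{\frac{n_t\log K}{N}},\qquad \epsilon_t=c_{t+1}-c_t .
$$
For $t\ge1$ we have $n_t\ge3$ and $\epsilon_t=10H\eta_t/(1+\sqrt{1+1/n_t})$. Hence
$$
4.5H\eta_t\le\epsilon_t\le5H\eta_t. \tag{1}
$$

> **Algorithm 1 (CF-ICPO).** Start with the table $Q_1\equiv0$. For $t=1,2,\dots$:
>
> 1. **Act.** Let $G_t=\sum_{u\le t}Q_u$. Follow $\pi_t(\cdot\mid s)=\mathrm{softmax}(-\eta_tG_t(s,\cdot))$.
> 2. **Overwrite.** For each $h\in[H]$, set
> $$\widetilde Q_t(s_{t,h},a_{t,h})=\ell_t(s_{t,h},a_{t,h})+Q_t(s_{t,h+1},a_{t,h+1}),$$
> where the last term is $0$ for $h=H$. At all other pairs, set $\widetilde Q_t=Q_t$.
> 3. **Fade.** Set $Q_{t+1}=(\widetilde Q_t-\epsilon_t)_+$.

Step 2 is SARSA (Rummery and Niranjan, 1994) with step size one. By induction, entries in layer $h$ lie in $[0,\sum_{j\ge h}w_j]\subseteq[0,1]$. For bandits the table has the closed form
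$$
Q_t(a)=\big(\ell_\tau(a)+c_\tau-c_t\big)_+ ,\tag{2}
$$
where $\tau$ is the last round before $t$ in which $a$ was played. If there is no such round, we take $\tau=0$ and $\ell_0=0$.

An entry is added to $G_t$ once per round until it is overwritten, and this repetition acts as its importance weight. If the probability of a visit falls during the wait, the entry is counted too often. Fading is just fast enough to offset this.

### 4.1 Theoretical Guarantees for CF-ICPO

The table is a function of the observed history alone, so errors in the policy do not feed back into its formula. We therefore allow approximate implementations from the start.

**Definition 4.1 (Tracking).** An agent *tracks* CF-ICPO if, at every step of every round $t$, the conditional probability of each action $a$ is within a factor $e^{\pm\eta_t}$ of $\pi_t(a\mid s)$. Here $s$ is the current state, and $\pi_t$ is computed by Algorithm 1 from the agent's own history.

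**Theorem 4.2 (Regret).** *Suppose the agent tracks CF-ICPO. For every transition kernel, every adaptive adversary, every $T\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\mathrm{Reg}_T\le15H\sqrt{SKT\log K}+2\sqrt{\frac{SKT}{\log K}}\,\log\frac{2SK}{\delta}.
$$

The algorithm knows neither $T$ nor $\delta$, and the bound has no burn-in term. The next result turns it into a statement about one network.

**Theorem 4.3 (Two layers).** *Let $H=S=1$. For each $K$ there is a two-layer softmax transformer of width $O(K)$, with $K$ heads in the first layer and one in the second, that tracks CF-ICPO in all rounds when $\kappa_t=t\eta_t$. Its weights depend only on $K$. Consequently, for every $T$ and every adaptive adversary, it satisfies the bound of Theorem 4.2, and*
$$
\mathbb E[\mathrm{Reg}_T]=O(\sqrt{KT\log K}).
$$

The first layer finds the latest occurrence of each response, and its ReLU units compute (2). The second layer averages over time.

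For $H>1$, evaluating an entry requires finding the previous occurrence of a pair, moving to the next token, and repeating. This is the multi-hop induction operation of Sanford et al. (2024), and we use their pointer-doubling idea.

**Theorem 4.4 (Multi-step responses).** *For each $H\ge2$, $S$ and $K$, there is a hard-attention transformer with $\lceil\log_2H\rceil+3$ layers and width $O(SK)$ that computes CF-ICPO exactly in all rounds when $\kappa_t=t\eta_t$. It has at most $SK+1$ heads per layer, and one of its heads is strict. For any given $T$, the same network with softmax heads and sufficiently scaled scores tracks CF-ICPO for $T$ rounds.*

**Remark 4.5 (Games).** Suppose both players of a $K\times K$ zero-sum game use the network of Theorem 4.3, each seeing only its own actions and payoffs. Adding their regrets shows that their empirical action frequencies form an $\tilde O(\sqrt{K/T})$-Nash equilibrium with high probability. For matrix games, this reduces the depth in Shi et al. (2024) from linear in $T$ to two.

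**Remark 4.6 (Gated delta rule).** The proof of Theorem 4.2 uses only that fading sends $x\in[0,1]$ to a value between $(x-\epsilon_t)_+$ and $e^{-\epsilon_t}x$. It therefore also covers the bandit update
$$
Q_{t+1}=e^{-\epsilon_t}\big((\mathbf I-\mathbf x_t\mathbf x_t^\top)Q_t+\lambda_t\mathbf x_t\big).
$$
This is an instance of the gated delta rule of Yang et al. (2025). One such layer followed by a running sum is thus also a near-minimax adversarial bandit algorithm.

## 5 Optimal Rates under Self-Assessed Rewards

Theorem 4.3 leaves a factor $\sqrt{\log K}$, and it does not benefit from rewards that are mostly accurate. We address both points with the regularizer of Tsallis-INF (Audibert and Bubeck, 2009; Zimmert and Seldin, 2021) and a matching fading profile.

In this section $H=S=1$, and we redefine $n_t=t+576K$ and $\eta_t=1/(24\sqrt{n_t})$. Let $\tau_t(a)$ be the last round before $t$ in which $a$ was played, and let $m_t(a)$ be the loss seen then. Both are $0$ if there is no such round. Put
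$$
b_t(a)=\Big(\sum_{\tau_t(a)<u<t}\frac1{n_u}\Big)^{1/2},\qquad Q_t(a)=\big(m_t(a)-b_t(a)\big)_+,\qquad G_t=\sum_{u\le t}Q_u .
$$
The agent draws $A_t$ from
$$
p_t=\arg\min_{p\in\Delta^K}\ \langle p,G_t\rangle-\frac{\psi(p)}{\eta_t},\qquad \psi(p)=2\sum_a\sqrt{p(a)}-2. \tag{3}
$$

**Implementation.** The attention pattern is that of Theorem 4.3. Add the positional feature $\Lambda_i=\sum_{u=1}^i1/n_u$. At token $t-1$, hard head $a$ fetches $m_t(a)$ and $\Lambda_{\tau_t(a)}$. A token-wise map, which now includes a square root, forms $Q_t$ from $b_t(a)^2=\Lambda_{t-1}-\Lambda_{\tau_t(a)}$. The second layer averages, and (3) replaces the output softmax. This computes the policy exactly.

**Theorem 5.1 (Best of both worlds).** *The two-layer policy (3) has the following guarantees for every $T\ge1$ and every adaptive adversary.*

*(i) For every action $a^\star$,*
$$
\mathbb E\sum_{t\le T}\big(\ell_t(A_t)-\ell_t(a^\star)\big)=O(\sqrt{KT}).
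$$

*(ii) Let $\mu\in[0,1]^K$ have a unique minimizer $a^\star$, and put $\Delta_a=\mu(a)-\mu(a^\star)$. Let $\mu_t$ be the conditional mean of $\ell_t$ given the earlier rounds, and let $C=\mathbb E\sum_{t\le T}\|\mu_t-\mu\|_\infty$. Then*
$$
\mathbb E\sum_{t\le T}\Delta_{A_t}\le O\Big(\sum_{a\ne a^\star}\frac{\log(1+T)}{\Delta_a}\Big)+4C .
$$

Part (i) matches the minimax lower bound. In part (ii), $\mu$ is the true loss of each response and $C$ is the total bias of the self-assessment, which the network does not know. For $C=0$, the bound has the optimal logarithmic order (Lai and Robbins, 1985). Whenever $C=o(T)$, the expected fraction of suboptimal responses tends to zero. Where Yu et al. (2026) control the effect of one reward shock, this covers any number of adaptively placed shocks.

## 6 Conclusion

In-context policy optimization does not need stored probabilities, scratch tokens, or depth that grows with the interaction. Looking up the latest attempt at each response and averaging over time is enough for optimal regret.

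Our networks are explicit constructions, and we have not shown that pretraining finds them. We also leave open whether one layer with positional features can suffice, and whether the factor $H$ in Theorem 4.2 can be removed at depth independent of $T$.

# Appendix

## A Proofs for Section 4

### A.1 Key Lemmas

The first lemma concerns a single table entry. If the entry fades faster than its probability of being refreshed can fall, then its cumulative sum is optimistic.

**Lemma A.1 (Carrying forward is optimistic).** *Let $(\mathcal F_t)$ be a filtration and write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$. Let $I_t\in\{0,1\}$ and $Y_t\in[0,1]$ be $\mathcal F_{t+1}$-measurable, with $q_t=\mathbb E_tI_t>0$, and put $y_t=\mathbb E_t[I_tY_t]/q_t$. Let $Q_t\in[0,1]$ be $\mathcal F_t$-measurable, with $Q_1=0$. Suppose that for constants $\beta>0$ and $\epsilon_t$, almost surely for all $t\le T$,*
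$$
Q_{t+1}\le e^{-\epsilon_t}\big(I_tY_t+(1-I_t)Q_t\big),\qquad q_{t+1}\ge e^{\beta-\epsilon_t}q_t .
$$
*Then with probability at least $1-\delta$,*
$$
\sum_{t\le T}(Q_t-y_t)\le\frac{\log(1/\delta)}{\beta}.
$$

*Proof.* Put $X_t=\beta e^\beta Q_t/q_t\ge0$ and $d_t=\beta(y_t-Q_t)\ge-\beta$. The two hypotheses give
$$
X_{t+1}\le\beta\big(I_tY_t+(1-I_t)Q_t\big)/q_t .
$$
Taking conditional expectations,
$$
\mathbb E_t[1+X_{t+1}]\le1+\beta(y_t-Q_t)+\frac{\beta Q_t}{q_t}=(1+d_t)+e^{-\beta}X_t\le e^{d_t}(1+X_t).
$$
So $Z_t=(1+X_t)\exp(-\sum_{u<t}d_u)$ is a nonnegative supermartingale with $Z_1=1$. Hence $\mathbb E\exp(-\sum_{t\le T}d_t)\le\mathbb EZ_{T+1}\le1$. Markov's inequality gives the claim. ∎

Write $V_t(s)=\langle\pi_t(\cdot\mid s),Q_t(s,\cdot)\rangle$.

**Lemma A.2 (Local regret and slow decrease).** *For every history and all $s,a$,*
$$
\sum_{t\le T}\big(V_t(s)-Q_t(s,a)\big)\le\frac{\log K}{\eta_T},\qquad \pi_{t+1}(a\mid s)\ge e^{-3\eta_t/2}\,\pi_t(a\mid s).
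$$

*Proof.* Drop $s$ from the notation. Let $R(p)=\log K+\sum_ap(a)\log p(a)\in[0,\log K]$. The vector $p^\eta=\mathrm{softmax}(-\eta G_t)$ minimizes $\langle p,G_t\rangle+R(p)/\eta$ over $\Delta^K$.

The first claim is the usual be-the-leader argument. Let $F_t$ be the minimum value at $\eta=\eta_t$, so that $F_0=0$. Since $R\ge0$ and $\eta_t$ decreases,
$$
F_t=V_t+\langle\pi_t,G_{t-1}\rangle+R(\pi_t)/\eta_t\ge V_t+F_{t-1}.
$$
Therefore $\sum_{t\le T}V_t\le F_T\le G_T(a)+\log K/\eta_T$.

For the second claim, the minimizing property gives
$$
\frac{d}{d\eta}\log p^\eta(a)=\langle p^\eta,G_t\rangle-G_t(a)\le\frac{\log K}{\eta}.
$$
Integrating from $\eta_{t+1}$ to $\eta_t$ and using $n_t\ge N\log K$,
$$
\log\frac{\pi_t(a)}{p^{\eta_{t+1}}(a)}\le\frac{\log K}{2n_t}\le\frac{\eta_t}2 .
$$
Finally, $Q_{t+1}\in[0,1]^K$ implies $\pi_{t+1}(a)\ge e^{-\eta_{t+1}}p^{\eta_{t+1}}(a)$. ∎

### A.2 Regret of CF-ICPO

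*Proof of Theorem 4.2.* Put $M=\sqrt{NT\log K}$, $\iota=\log(2N/\delta)$ and $E=\sum_{t\le T}\eta_t$. If $T\le N\log K$, then $\mathrm{Reg}_T\le T\le M$ and we are done. Otherwise $n_T\le2T$, and
$$
\frac1{\eta_T}\le\sqrt{\frac{2NT}{\log K}},\qquad E\le\frac{2M}N,\qquad N\le\frac M{\log2}. \tag{4}
$$

**The agent's loss telescopes.** The $H$ pairs visited in a round are distinct. Summing the changes made in Step 2 gives
$$
\|\widetilde Q_t\|_1-\|Q_t\|_1=L_t-Q_t(s_1,a_{t,1}).
$$
Step 3 lowers the sum of the entries by at most $N\epsilon_t$. Since $\|Q_{T+1}\|_1\le N$, inequality (1) gives
$$
\sum_{t\le T}\big(L_t-Q_t(s_1,a_{t,1})\big)\le N+5HNE .
$$

By tracking, each conditional action distribution is within total variation $1-e^{-\eta_t}\le\eta_t$ of $\pi_t$. Thus $\mathbb E_tQ_t(s_1,a_{t,1})\le V_t(s_1)+\eta_t$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$,
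$$
\sum_{t\le T}\big(L_t-V_t(s_1)\big)\le N+5HNE+E+\sqrt{T\iota/2}. \tag{5}
$$

**Every entry is optimistic.** Call a state reachable if the uniform policy visits it with positive probability. Fix a reachable $s\in\mathcal S_h$ and an action $a$. Let $I_t$ indicate a visit to $(s,a)$ in round $t$, and let $Y_t=\widetilde Q_t(s,a)$. All actions have positive probability, so $q_t=\mathbb E_tI_t>0$.

The number $q_t$ is a sum over paths ending in $(s,a)$. Each term is a product of fixed transition probabilities and at most $H$ action probabilities. By Lemma A.2 and tracking in rounds $t$ and $t+1$, each action probability in round $t+1$ is at least $e^{-3.5\eta_t}$ times its value in round $t$. With $\beta=H\eta_T$, inequality (1) then gives, for $t\le T$,
$$
q_{t+1}\ge e^{-3.5H\eta_t}q_t\ge e^{\beta-\epsilon_t}q_t .
$$
Round $T+1$ does not affect $\mathrm{Reg}_T$, so we may assume that the agent tracks in that round too.

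The other hypothesis of Lemma A.1 holds because $(x-\epsilon)_+\le e^{-\epsilon}x$ on $[0,1]$. By the total variation bound above,
$$
y_t\le\ell_t(s,a)+PV_t(s,a)+\eta_t ,
$$
where $PV_t(s,a)=\sum_{s'}P(s'\mid s,a)V_t(s')$, taken to be $0$ in layer $H$. Apply Lemma A.1 with a union bound. With probability at least $1-\delta/2$, for all reachable $s$ and all $a$,
$$
\sum_{t\le T}\big(Q_t-\ell_t-PV_t\big)(s,a)\le\frac{\iota}{H\eta_T}+E. \tag{6}
$$

**Comparison with a policy.** Suppose (6) holds. Take any deterministic policy $\pi$, possibly chosen in hindsight, and put $D(s)=\sum_{t\le T}(V_t(s)-V_t^\pi(s))$. Combine Lemma A.2 at $a=\pi(s)$, inequality (6), and the Bellman equation for $V_t^\pi$. For every reachable $s$ this gives
$$
D(s)\le\frac{\log K}{\eta_T}+\frac\iota{H\eta_T}+E+PD(s,\pi(s)).
$$
Backward induction over the layers yields $D(s_1)\le(H\log K+\iota)/\eta_T+HE$.

Add this to (5), and use (4) together with $N\ge H+1$:
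$$
\mathrm{Reg}_T\le(10+\sqrt2)HM+\Big(2+\frac1{\log2}\Big)M+\iota\sqrt{\frac{2NT}{\log K}}+\sqrt{\frac{T\iota}2}.
$$
The first two terms total at most $15HM$. Since $\iota\ge1$ and $N/\log K\ge e$, the last two total at most $2\iota\sqrt{NT/\log K}$. ∎

### A.3 The Two-Layer Construction

In both constructions, each computed quantity is written to fresh coordinates of the residual stream. The numbers $c_{t(i)}$ and $c_{t(i)+1}$ are fixed multiples of positional features of token $i$.

*Proof of Theorem 4.3.* Here $t(i)=i$, and the output at token $t-1$ determines $A_t$.

**Layer 1.** At token $i$, head $a$ assigns token $j\le i$ the bilinear score and the value
$$
3\big(n_in_j+n_i^2\,\mathbf x_j(a)\big)\qquad\text{and}\qquad\lambda_j+c_j .
$$
The integers $n_j+n_i\mathbf x_j(a)$, for $0\le j\le i$, are distinct. The largest belongs to the last $j$ with $\mathbf x_j(a)=1$, which exists because $\mathbf x_0=\mathbf 1$. All other tokens therefore have total softmax weight at most $\sum_{k\ge1}e^{-3n_ik}\le2e^{-3n_i}$.

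Since $n_i\ge2$ and $(\log K)/K\le1/e$, all values lie in $[0,7\sqrt{n_i}]$. The head thus returns the value at the last occurrence of $a$, with error at most $14\sqrt{n_i}\,e^{-3n_i}$.

One ReLU unit subtracts $c_{i+1}$ and takes the positive part. Call the result $\widehat Q_{i+1}(a)$. By (2), it differs from $Q_{i+1}(a)$ by at most the same error.

**Layer 2.** A head with zero scores averages these vectors over tokens $0,\dots,t-1$. The read-out negates the average. With $\kappa_t=t\eta_t$, the logits are $-\eta_t\sum_{u\le t}\widehat Q_u$. Each differs from the corresponding entry of $-\eta_tG_t$ by at most
$$
\eta_t\sum_{n\ge2}14\sqrt n\,e^{-3n}\le\eta_t/2 .
$$
Each probability is therefore within a factor $e^{\pm\eta_t}$ of $\pi_t$, which is tracking. Integrating the tail bound of Theorem 4.2 gives the bound in expectation. ∎

### A.4 The Multi-Step Construction

*Proof of Theorem 4.4.* For $i\ge1$, let $U_i$ be the value of $Q_{t(i)}$ at the pair recorded in token $i$. Put $U_0=0$ and $\gamma_j=\lambda_j+c_{t(j)}$. Fix a pair $e$ and a round $t\ge1$. Let $j$ be the last token with $t(j)<t$ and $\mathbf x_j(e)=1$. Steps 2 and 3 give
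$$
Q_t(e)=\big(\gamma_j+U_{\mathrm{nx}(j)}-c_t\big)_+ . \tag{7}
$$
This includes the case $j=0$, where both sides vanish.

**Layer 1: find previous occurrences.** A strict head with score $\langle\mathbf x_i,\mathbf x_j\rangle-1/(j+2)$ selects the last $j<i$ that matches the pair of token $i$. Because the layers are disjoint, $t(j)<t(i)$. The head fetches $\gamma_j$ and $\mathrm{nx}(j)$, and the ReLU network stores
$$
v_i=\gamma_j-c_{t(i)},\qquad u_i=(v_i)_+,\qquad\sigma_i=\mathrm{nx}(j).
$$
At token $0$ all three are zero. By (7) and $U\ge0$,
$$
U_i=\max\{u_i,\ v_i+U_{\sigma_i}\},\qquad u_i\ge v_i. \tag{8}
$$
The pointer $\sigma_i$ is either $0$ or an earlier token with step index $h(i)+1$. Following $H$ pointers therefore always leads to token $0$.

In the same layer, one further head for each pair $e$ uses the score $\mathbf x_j(e)-1/(j+2)$. It selects the last $j\le i$ with $\mathbf x_j(e)=1$ and fetches $\gamma_j$ and $\mathrm{nx}(j)$.

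**The next $\lceil\log_2H\rceil$ layers: double the pointers.** A head with score $2\sigma_ij-j^2$ selects token $\sigma=\sigma_i$ and fetches its triple. The ReLU network then forms the new triple
$$
(u_i,v_i,\sigma_i)\leftarrow\big(\max\{u_i,v_i+u_\sigma\},\ v_i+v_\sigma,\ \sigma_\sigma\big).
$$
Substituting (8) into itself shows that both parts of (8) are preserved. Each layer doubles the number of original pointers followed. At the end $\sigma_i=0$, so $U_i=\max\{u_i,v_i\}=u_i$.

**The next layer: form the table.** For each pair $e$, a head fetches $U_{\mathrm{nx}(j)}$ using the pointer stored for $e$ in layer 1. A ReLU unit computes $(\gamma_j+U_{\mathrm{nx}(j)}-c_{t(i)+1})_+$. If $h(i)=H$, then $\mathrm{nx}(j)\le i$, and by (7) the result is $Q_{t(i)+1}(e)$. The results at other tokens are not used.

**The last layer: average and select.** A head with score $\mathbb 1\{h(j)=H\}$ averages these tables. When the agent acts in round $t$, the maximizers are the tokens $0,H,\dots,(t-1)H$. The average is therefore $\bar Q=G_t/t\in[0,1]^N$. The network outputs
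$$
\mathbf o(a)=-\sum_s\big(\bar Q(s,a)+\mathbf z_i(s)-1\big)_+ ,
$$
which equals $-\bar Q(s,a)$ at the current state $s$. With $\kappa_t=t\eta_t$, the policy is exactly $\pi_t$. The width is $O(N+\log H)=O(N)$.

**Softmax heads.** Fix $T$. There are finitely many sequences of states and actions, and in the hard network no score depends on the losses. Before the last layer, every maximizer is unique, so the margins have a positive minimum. In the last layer the scores are input features, so its ties are exact. All values are bounded.

Now use softmax heads and multiply every score by a constant tending to infinity. By induction over the layers, the outputs converge to those of the hard network, uniformly over histories of at most $T$ rounds. For a large enough constant, every logit error is at most $\eta_T/2$, which gives tracking. ∎

## B Proofs for Section 5

We use the notation of Section 5, with $G_0=0$ and $p_0$ uniform.

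### B.1 Key Lemmas

**Lemma B.1 (Slow decrease).** *Fix $t\ge1$ and an action $a$. Put $p=p_t(a)$ and $d=1-p_t(a)/p_{t-1}(a)$. Then*
$$
d\le\frac{(1-p)\sqrt p}{2\sqrt{n_t}} .
$$

*Proof.* Put $x_k=p_{t-1}(k)^{-1/2}$, $x'_k=p_t(k)^{-1/2}$ and $\theta=\eta_t/\eta_{t-1}=\sqrt{1-1/n_t}$. Since $n_t\ge576K$,
$$
(1-\theta)\sqrt K\le\sqrt K/n_t\le\eta_t .
$$
The minimizer in (3) is interior, so $p_t(k)^{-1/2}-\eta_tG_t(k)$ does not depend on $k$. Hence for some scalar $\nu$,
$$
x'_k=\theta x_k+\eta_tQ_t(k)+\nu\qquad\text{for all }k.
$$

We claim that $|\nu|\le\eta_t$. Some $k$ has $x'_k\ge x_k$, which gives $\nu\ge-\eta_t$. If $\nu>0$, the function $f(z)=(\theta z^{-1/2}+\nu)^{-2}$ is concave, because $f'(z)=\theta(\theta+\nu\sqrt z)^{-3}$ decreases. Then
$$
1=\sum_k(x'_k)^{-2}\le\sum_kf(p_{t-1}(k))\le Kf(1/K)=\frac K{(\theta\sqrt K+\nu)^2},
$$
so $\nu\le(1-\theta)\sqrt K\le\eta_t$. This proves the claim. Since $x_k\ge1$, it follows that
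$$
(1-2\eta_t)x_k\le x'_k\le x_k+2\eta_t .
$$

The upper bound gives $d=1-(x_a/x'_a)^2\le2(1-x_a/x'_a)\le4\eta_t\sqrt p$.

The lower bound gives $p_{t-1}(k)\ge(1-4\eta_t)p_t(k)$. Summing over $k\ne a$ yields $p_{t-1}(a)-p\le4\eta_t(1-p)$. If $d>0$, then $p_{t-1}(a)>p$, and so $d\le4\eta_t(1-p)/p$.

Use the first estimate when $p\le1/2$ and the second otherwise. In both cases $d\le12\eta_t(1-p)\sqrt p$, which is the stated bound. ∎

**Lemma B.2 (Optimism).** *For every action $a$, $\ \mathbb E\sum_{t\le T}\big(Q_t(a)-\ell_t(a)\big)\le0$.*

*Proof.* Drop $a$ from the notation and define $\Phi_t=m_t(1-b_t/2)_+/p_{t-1}$. Then $\Phi_t\ge0$ and $\Phi_1=0$, so it suffices to prove
$$
\mathbb E_t\Phi_{t+1}-\Phi_t\le\ell_t-Q_t. \tag{9}
$$
Let $p$ and $d$ be as in Lemma B.1. Put $B=b_t/2$ and $B'=\frac12\sqrt{b_t^2+1/n_t}$. If $a$ is played, then $\Phi_{t+1}=\ell_t/p$. Otherwise $\Phi_{t+1}=m_t(1-B')_+/p$. Therefore
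$$
\mathbb E_t\Phi_{t+1}=\ell_t+\frac{m_t}p(1-p)(1-B')_+ .
$$

If $B'\ge1$, then $b_t\ge1$, so $Q_t=0$ and (9) holds.

Suppose $B'<1$. We have $Q_t\le m_t(1-2B)_+\le m_t(1-B)^2$ and $\Phi_t=m_t(1-B)(1-d)/p$. So the left side of (9) minus the right side is at most $m_t/p$ times
$$
(1-p)(1-B')-(1-B)(1-d)+p(1-B)^2=(1-B)(d-pB)-(1-p)(B'-B).
$$
Since $0\le B\le B'<1$, this is nonpositive provided that
$$
d\le(1-p)(B'-B)+pB .
$$
By the Cauchy–Schwarz inequality, $(1-p)B+\sqrt{1-(1-p)^2}\,\sqrt{B'^2-B^2}\le B'$. Also $1-(1-p)^2\ge p$ and $B'^2-B^2=1/(4n_t)$. Hence
$$
(1-p)(B'-B)+pB\ \ge\ (1-p)\big(B'-(1-p)B\big)\ \ge\ \frac{(1-p)\sqrt p}{2\sqrt{n_t}}\ \ge\ d,
$$
where the last step is Lemma B.1. ∎

### B.2 Regret in Both Regimes

*Proof of Theorem 5.1.* Fix $a^\star$ and let $\bar R=\mathbb E\sum_{t\le T}(\ell_t(A_t)-\ell_t(a^\star))$.

**A common bound.** Let $F_t$ be the minimum value in (3). As in Lemma A.2,
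$$
F_t\ge F_{t-1}+\langle p_t,Q_t\rangle-\big(\eta_t^{-1}-\eta_{t-1}^{-1}\big)\psi(p_t).
$$
At the endpoints, $F_T\le G_T(a^\star)$ and $F_0\ge-2\sqrt K/\eta_0=-1152K$. Moreover, $\eta_t^{-1}-\eta_{t-1}^{-1}\le24/\sqrt{n_t}$ and $0\le\psi(p)\le2\sum_{a\ne a^\star}\sqrt{p(a)}$. Summing over $t$,
$$
\sum_{t\le T}\langle p_t,Q_t\rangle-G_T(a^\star)\le1152K+48\sum_{t\le T}\sum_{a\ne a^\star}\sqrt{p_t(a)/n_t}.
$$

The agent's loss telescopes again:
$$
\sum_{t\le T}\big(\ell_t(A_t)-m_t(A_t)\big)=\sum_am_{T+1}(a)\le K .
$$
Put $\xi_t=\min\{1,b_t(A_t)\}$, so that $m_t(A_t)\le Q_t(A_t)+\xi_t$. Taking expectations and applying Lemma B.2 to $a^\star$ gives
$$
\bar R\le1153K+48\,\mathbb E\sum_{t\le T}\sum_{a\ne a^\star}\sqrt{\frac{p_t(a)}{n_t}}+\mathbb E\sum_{t\le T}\xi_t. \tag{10}
$$
Let $J_t=\{u:\tau_t(A_t)<u<t\}$. As $t$ ranges over the rounds in which one fixed action is played, the sets $J_t$ are disjoint.

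**Part (i).** The double sum in (10) is at most $2\sqrt{KT}$.

Next, $\xi_t^2\le2|J_t|/n_t$. This is immediate if $|J_t|\ge n_t/2$. Otherwise it holds because $n_u\ge n_t/2$ for all $u\in J_t$. Consequently
$$
\sum_{t\le T}\sqrt{n_t}\,\xi_t^2\le2\sum_{t\le T}\sum_{u\in J_t}u^{-1/2}\le4K\sqrt T .
$$
Since $\sum_{t\le T}n_t^{-1/2}\le2\sqrt T$, the Cauchy–Schwarz inequality gives $\sum_{t\le T}\xi_t\le\sqrt{8KT}$. Thus $\bar R\le1153K+99\sqrt{KT}$, which proves (i) when $T\ge K$. When $T<K$, use $\bar R\le T\le\sqrt{KT}$.

**Part (ii).** Let $T_a$ be the number of plays of $a$, and let $\Lambda=\sum_{t\le T}1/n_t\le\log(1+T)$. By the Cauchy–Schwarz and Jensen inequalities,
$$
\mathbb E\sum_{t\le T}\sqrt{p_t(a)/n_t}\le\sqrt{\Lambda\,\mathbb ET_a}.
$$

By disjointness, the sum of $\xi_t^2$ over the plays of any one action is at most $\Lambda$. The plays of $a\ne a^\star$ therefore contribute at most $\sqrt{\Lambda T_a}$ to $\sum_t\xi_t$. A play of $a^\star$ has $\xi_t>0$ only if the preceding round played another action. There are at most $\sum_{a\ne a^\star}T_a$ such plays, so they contribute at most $\sum_{a\ne a^\star}\sqrt{\Lambda T_a}$. Hence (10) gives
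$$
\bar R\le1153K+50\sum_{a\ne a^\star}\sqrt{\Lambda\,\mathbb ET_a}.
$$

We finish with the self-bounding argument of Zimmert and Seldin (2021). Put $\mathcal R=\sum_a\Delta_a\mathbb ET_a$ and $\Gamma=\sum_{a\ne a^\star}1/\Delta_a$. Given the earlier rounds, $A_t$ is independent of $\ell_t$, so $\mathcal R\le\bar R+2C$. By the Cauchy–Schwarz inequality,
$$
\mathcal R\le1153K+2C+50\sqrt{\Lambda\Gamma\mathcal R}\le1153K+2C+\tfrac12\mathcal R+1250\Lambda\Gamma .
$$
Thus $\mathcal R\le2306K+2500\Lambda\Gamma+4C$. Since $K\le2\Gamma$, this proves (ii). ∎
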